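# Subdifferential of the Supremum via Sequential Limits of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa, Hantoute and López described the subdifferential of a supremum of convex functions by adding to the family its limits along the Stone–Čech compactification of the index set. We determine when limits of ordinary sequences are enough. We work in a Banach space, with a discrete index set and a supremum that is finite and continuous at some point. The sequences must converge at the nominal point and on the interior of the domain.

Sequences suffice for all such families if and only if every sequence of 1-Lipschitz convex functions vanishing at the origin has a pointwise convergent subsequence. This holds if the density of the space is less than the splitting number $\mathfrak s$, and fails if it exceeds $2^{<\mathfrak s}$. For weakly compactly generated spaces and dual spaces, the exact condition is that the density be less than $\mathfrak s$. Under the continuum hypothesis, we construct a space of density $\mathfrak s=2^{<\mathfrak s}=\aleph_1$ in which sequences still suffice. Relative to a supercompact cardinal, it is also consistent that they suffice only in separable spaces. The same criterion governs KKT conditions for continuous convex programs under the strong Slater condition.

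**Keywords** Supremum of convex functions · Subdifferentials · Stone–Čech compactification · Selection theorems · Splitting number · Optimality conditions

**Mathematics Subject Classification (2020)** 46N10 · 52A41 · 46B26 · 03E17 · 90C25

## 1 Introduction

Let $f:=\sup_{t\in T}f_t$ be the supremum of a family of convex functions. Expressing $\partial f(x)$ through the data $f_t$ is a basic task of convex analysis, since it underlies both subdifferential calculus and the optimality conditions for infinitely many constraints. The classical result of Valadier [22] uses the active functions when $T$ is compact and the data depend upper semi-continuously on $t$. Without these assumptions there may be no active function at all, and one turns to $\varepsilon$-subdifferentials; see [14] and, for recent developments, [5, 8].

In [7], Correa, Hantoute and López recovered exact subdifferentials by enlarging the family. Each point $\gamma$ of the Stone–Čech compactification $\widehat T$ defines a convex function $f_\gamma$. With $\widehat T(x)$ denoting the set of those $\gamma$ which are active at $x$, they proved that

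$$\partial f(x)=\bigcap_{L\in\mathcal F(x)}\operatorname{co}\Big\{\bigcup_{\gamma\in\widehat T(x)}\partial(f_\gamma+\mathrm I_{L\cap\operatorname{dom}f})(x)\Big\},\tag{1}$$

and, when $f$ is finite and continuous at some point, that

$$\partial f(x)=\overline{\operatorname{co}}\Big\{\bigcup_{\gamma\in\widehat T(x)}\partial f_\gamma(x)\Big\}+\mathrm N_{\operatorname{dom}f}(x).\tag{2}$$

For a discrete index set, the new functions are limits along ultrafilters, and in general they cannot be written down. In the example worked out in [7], however, they are simply the pointwise limits of two subsequences of the data. This suggests a question which, to our knowledge, has not been considered:

*In which Banach spaces do (1) and (2) remain true if one keeps only those $f_\gamma$ that are limits of sequences of data functions?*

We study it for discrete $T$ and for suprema that are finite and continuous at some point. Convergence is required at $x$ and on $\operatorname{int}(\operatorname{dom}f)$; Remark 1 explains this choice. The answer has four parts.

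- Sequences suffice for all such families exactly when the space satisfies the analogue of the selection theorem for convex functions on $\mathbb R^n$ [18, Theorem 10.9] (Theorem 1).
- They suffice if $\operatorname{dens}X<\mathfrak s$, and do not if $\operatorname{dens}X>2^{<\mathfrak s}$ (Theorem 2). For weakly compactly generated spaces and dual spaces the first condition is also necessary. So the answer is negative for $\ell_\infty$, and independent of ZFC for the Hilbert space of density $\aleph_1$.
- Under the continuum hypothesis (CH), they suffice in a nonseparable space $C_0(Z)$ whose density is $\mathfrak s=2^{<\mathfrak s}$ (Theorem 3). This is the main construction of the paper. It shows that the upper bound above cannot be lowered, and that density alone need not decide the question.
- If a supercompact cardinal is consistent, then it is consistent that they suffice exactly in the separable spaces (Theorem 4). So a hypothesis beyond ZFC is needed in Theorem 3.

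The link between $\mathfrak s$ and sequential compactness goes back to Booth [3]. The closest earlier work that we know is that of de la Vega [9] on Kuratowski convergence of arbitrary sets. Parts (a) and (b) of Theorem 2 are convex counterparts of his Theorems 2.1 and 2.3. The space $Z$ is a variant of the Kunen line [16], whose relevance to convexity is known from Kunen's example of a $C(K)$ space; see [13, 17]. What we add is a way of controlling all sequences of Lipschitz convex functions on $C_0(Z)$, which requires handling signed measures concentrated near several points at once. Theorem 4 combines Theorem 2 with known set-theoretic methods, credited in Section 5.

Section 2 fixes the notation, and Section 3 contains two extraction lemmas. The criterion and the density bounds are proved in Section 4. Section 5 deals with the densities that these bounds leave open, and Section 6 with optimality conditions.

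## 2 Notation

Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B_X$ and density character $\operatorname{dens}X$. Its dual $X^*$ carries the $w^*$-topology. We write $\operatorname{co}$ and $\overline{\operatorname{co}}$ for the convex and closed convex hulls. The indicator function, support function and normal cone of a set $A$ are $\mathrm I_A$, $\sigma_A$ and $\mathrm N_A$, and $1_A$ is its $\{0,1\}$-valued characteristic function. The family of finite-dimensional subspaces containing $x$ is $\mathcal F(x)$.

The data are convex functions $f_t:X\to\overline{\mathbb R}$, indexed by a nonempty discrete set $T$. The compactification $\widehat T$ is the space of ultrafilters on $T$, and

$$f_\gamma(z):=\lim_{t\to\gamma}f_t(z),\qquad \widehat T(x):=\{\gamma\in\widehat T: f_\gamma(x)=f(x)\}.$$

Each $f_\gamma$ is convex, $f_\gamma\le f$, and the maps $\gamma\mapsto f_\gamma(z)\in\overline{\mathbb R}$ are continuous. We assume that

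$$f\text{ is finite and continuous at some point.}\tag{C}$$

Then $f$ is proper, and it is continuous on the nonempty set $U:=\operatorname{int}(\operatorname{dom}f)$. For $x\in\operatorname{dom}f$, the *sequential active index set* is

$$\widehat T^{s}(x):=\{\gamma\in\widehat T(x):\ f_{t_n}\to f_\gamma\text{ pointwise on }U\cup\{x\}\text{ for some sequence }(t_n)\subset T\}.$$

A sequence $(g_n)$ of 1-Lipschitz convex functions on $X$ with $g_n(0)=0$ is called *normalized*. We say that $X$ has the *selection property* if every normalized sequence has a pointwise convergent subsequence. A set $E\subset X$ is *convexly independent* if $e\notin\overline{\operatorname{co}}(E\setminus\{e\})$ for all $e\in E$. The vectors of a biorthogonal system form such a set.

A set $A\subset\mathbb N$ *splits* $M\subset\mathbb N$ if both $M\cap A$ and $M\setminus A$ are infinite. A family of sets is *splitting* if every infinite $M$ is split by one of its members, and $\mathfrak s$ is the least size of such a family. One has $\aleph_1\le\mathfrak s\le\mathfrak c:=2^{\aleph_0}$, and Martin's axiom implies $\mathfrak s=\mathfrak c$; see [2]. As usual, $2^{<\mathfrak s}:=\sup\{2^\lambda:\lambda<\mathfrak s\}$.

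## 3 Preliminary Results

We use formula (1), which is [7, Theorem 1] and holds whenever $f(x)\in\mathbb R$. The first lemma removes the global Lipschitz condition from the selection property.

**Lemma 1** *Let $X$ have the selection property and assume (C). If $(t_n)\subset T$ and $(f_{t_n}(z_0))_n$ is bounded for some $z_0\in U$, then a subsequence of $(f_{t_n})$ converges pointwise on $U$ to a continuous real-valued function.*

*Proof* Put $h_n:=f_{t_n}$. Given $z\in U$, write $z_0=\lambda z+(1-\lambda)w$ with $w\in U$ and $0<\lambda<1$. Then

$$\lambda^{-1}\big(h_n(z_0)-(1-\lambda)f(w)\big)\le h_n(z)\le f(z),$$

so $(h_n(z))_n$ is bounded. Since $f$ is bounded above near $z$, the $h_n$ have a common Lipschitz constant $k(z)$ on a ball around $z$. In particular, each of them has a subgradient at $z$ of norm at most $k(z)$.

For positive integers $k\ge k(z_0)$, define

$$h_n^k(y):=\inf_{w\in U}\{h_n(w)+k\|y-w\|\},\qquad y\in X.$$

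These functions are finite, convex and $k$-Lipschitz, and $h_n^k(z)=h_n(z)$ for all $n$ as soon as $k\ge k(z)$. Taking $z=z_0$ shows that $(h_n^k(0))_n$ is bounded.

Apply the selection property to $(h_n^k-h_n^k(0))/k$ for each $k$, and diagonalize. We obtain one subsequence along which every $(h_n^k)_n$ converges pointwise. Along it, $(h_n)$ converges on $U$, and the limit is locally Lipschitz. □

**Lemma 2** *Let $X$ have the selection property and assume (C). Let $x\in\operatorname{dom}f$, $\gamma\in\widehat T(x)$, and let $Y$ be a separable subspace meeting $U$. Then some $\gamma'\in\widehat T^s(x)$ satisfies $f_{\gamma'}=f_\gamma$ on $Y\cap U$.*

*Proof* Take a countable dense set $Q\subset Y\cap U$ and a point $z_0\in Q$. Since $\overline{\mathbb R}^{\,Q\cup\{x\}}$ is metrizable, some sequence $(f_{t_n})$ converges to $f_\gamma$ on $Q\cup\{x\}$.

Suppose that $f_\gamma(z_0)=-\infty$. Every $z\in U$ has the form $\lambda z_0+(1-\lambda)w$ with $w\in U$ and $0<\lambda<1$. By convexity, $f_{t_n}(z)\to-\infty=f_\gamma(z)$, and we may take $\gamma'=\gamma$.

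Otherwise, $f_\gamma$ is finite at $z_0$ and majorized by $f$, so it is finite and continuous on $U$. By Lemma 1 we may assume that $(f_{t_n})$ converges on $U$ to a continuous function. If $\gamma'$ is a cluster point of $(t_n)$ in $\widehat T$, then $f_{\gamma'}=\lim_nf_{t_n}$ on $U\cup\{x\}$. Thus $\gamma'\in\widehat T^s(x)$. The functions $f_{\gamma'}$ and $f_\gamma$ agree on $Q$, and hence on $Y\cap U$. □

## 4 Sequential Approach

We first give the criterion.

**Theorem 1** *If $X$ has the selection property, then for every family satisfying (C) and every $x\in\operatorname{dom}f$,*

$$\partial f(x)=\bigcap_{L\in\mathcal F(x)}\operatorname{co}\Big\{\bigcup_{\gamma\in\widehat T^s(x)}\partial(f_\gamma+\mathrm I_{L\cap\operatorname{dom}f})(x)\Big\},\tag{3}$$

$$\partial f(x)=\overline{\operatorname{co}}\Big\{\bigcup_{\gamma\in\widehat T^s(x)}\partial f_\gamma(x)\Big\}+\mathrm N_{\operatorname{dom}f}(x).\tag{4}$$

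*If $X$ does not have the selection property, then both formulas fail at $x=0$ for a countable family of 1-Lipschitz convex functions with finite supremum.*

*Proof* Assume the selection property and fix $z_0\in U$. The subdifferentials in (1) and (3) decrease as $L$ grows, so we need only consider subspaces $L$ containing $z_0$.

Let $\gamma\in\widehat T(x)$ and $x^*\in\partial(f_\gamma+\mathrm I_{L\cap\operatorname{dom}f})(x)$. Put $a:=f(x)+\langle x^*,\cdot-x\rangle$, and take $\gamma'$ from Lemma 2 with $Y=L$. For $z\in L\cap\operatorname{dom}f$ and $0<\lambda<1$, the point $z_\lambda:=(1-\lambda)z+\lambda z_0$ lies in $L\cap U$. Hence

$$a(z_\lambda)\le f_\gamma(z_\lambda)=f_{\gamma'}(z_\lambda)\le(1-\lambda)f_{\gamma'}(z)+\lambda f_{\gamma'}(z_0).$$

Letting $\lambda\downarrow0$ gives $a(z)\le f_{\gamma'}(z)$. So $x^*\in\partial(f_{\gamma'}+\mathrm I_{L\cap\operatorname{dom}f})(x)$, and (3) follows from (1).

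We pass to (4) by the argument used for (2) in [7]. Denote the two summands in (4) by $A$ and $N$. Clearly $A+N\subset\partial f(x)$. If one of the subdifferentials in (3) is nonempty, the corresponding $f_\gamma$ is proper and continuous at $z_0$. By the Moreau–Rockafellar rule, that subdifferential equals $\partial f_\gamma(x)+N+L^\perp$. Consequently,

$$\partial f(x)\subset\bigcap_{L}(A+N+L^\perp)\subset\operatorname{cl}(A+N).$$

If $A=\emptyset$, we are done. Otherwise $\sigma_A\le f(x+\cdot)-f(x)$ is finite and continuous at $z_0-x$, where $\sigma_N$ vanishes. The same rule then gives

$$\operatorname{cl}(A+N)=\partial(\sigma_A+\sigma_N)(0)=A+N.$$

Finally, let $(g_n)$ be a normalized sequence with no pointwise convergent subsequence, and put $f_n:=g_n-1/n$. The supremum $f$ is 1-Lipschitz, $f(0)=0$ and $\partial f(0)\ne\emptyset$. If $(f_{t_k})$ converged pointwise with $f_{t_k}(0)\to0$, then $t_k\to\infty$, and $(g_n)$ would have a convergent subsequence. So $\widehat T^s(0)=\emptyset$, and the right-hand sides of (3) and (4) are empty. □

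**Remark 1** Convergence on the whole of $\operatorname{dom}f$ cannot be required, even in the plane. Let $g_n$ be $0$ on the open unit disc and $+\infty$ outside the closed disc. At the boundary point $e^{2\pi is}$, $0\le s<1$, let it equal the $n$-th binary digit of $s$. These functions are convex, but no subsequence converges on the circle. For the family $g_n-1/n$, no function active at the origin is a sequential limit on $\operatorname{dom}f$.

Asking that *all* active indices be sequential leads to a simpler condition.

**Corollary 1** *The equality $\widehat T^s(x)=\widehat T(x)$ holds for all families satisfying (C) and all $x\in\operatorname{dom}f$ if and only if $X$ is separable.*

*Proof* A separable space has the selection property, by diagonal extraction on a countable dense set. Lemma 2 with $Y=X$ then gives the equality.

Conversely, let $T$ be the set of finite-dimensional subspaces of $X$ and $f_t:=\operatorname{dist}(\cdot,t)$, so that $f=\|\cdot\|$. Take an ultrafilter $\gamma$ containing all the sets $\{t:z\in t\}$, $z\in X$. Then $f_\gamma\equiv0$ and $\gamma\in\widehat T(0)$. If $f_{t_n}\to0$ pointwise, then $\bigcup_nt_n$ is dense in $X$. □

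The formulas themselves can survive in larger spaces.

**Theorem 2** *The following assertions hold.*

(a) *If $\operatorname{dens}X<\mathfrak s$, then $X$ has the selection property.*

(b) *If $X$ contains a convexly independent set of cardinality $\mathfrak s$, then it does not have the selection property.*

(c) *If $\operatorname{dens}X>2^{<\mathfrak s}$, then $X$ contains such a set.*

*Proof* (a) Let $(g_n)$ be normalized, and let $Q$ be dense with $|Q|<\mathfrak s$. There are fewer than $\mathfrak s$ sets of the form $\{n:g_n(z)>q\}$ with $z\in Q$ and $q\in\mathbb Q$. So some infinite $M$ is split by none of them. Then $(g_n)_{n\in M}$ converges on $Q$, and hence on $X$.

(b) Let $E$ be such a set, fix $e_0\in E$, and index a splitting family as $\{A_e:e\in E\setminus\{e_0\}\}$. Put

$$C_n:=\overline{\operatorname{co}}\big(\{e_0\}\cup\{e:n\in A_e\}\big),\qquad g_n:=\operatorname{dist}(\cdot,C_n)-\operatorname{dist}(0,C_n).$$

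The number $g_n(e)-g_n(e_0)=\operatorname{dist}(e,C_n)$ is zero if $n\in A_e$. Otherwise it is at least $\operatorname{dist}(e,\overline{\operatorname{co}}(E\setminus\{e\}))>0$. So it does not converge along any set split by $A_e$.

(c) Let $\lambda:=(2^{<\mathfrak s})^+$. Fewer than $\lambda$ vectors never span a dense subspace. We can therefore choose recursively, for $\alpha<\lambda$, elements with

$$\|x_\alpha\|\le2,\quad\|x_\alpha^*\|=1,\quad\langle x_\alpha^*,x_\alpha\rangle=1,\quad\langle x^*_\alpha,x_\beta\rangle=0\ \ (\beta<\alpha).$$

Divide $[-2,2]$ into intervals of length $1/2$, and color each pair $\alpha<\beta$ by the interval containing $\langle x_\alpha^*,x_\beta\rangle$. By the Erdős–Rado theorem [11], for every infinite $\kappa$, a finite coloring of the pairs of $(2^{<\kappa})^+$ has a homogeneous set of order type $\kappa$. Let $(\alpha_\xi)_{\xi<\mathfrak s}$ be increasing and homogeneous.

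The functional $x^*_{\alpha_{2\xi}}-x^*_{\alpha_{2\xi+1}}$, evaluated at $x_{\alpha_{2\eta}}$, is $1$ if $\eta=\xi$, is $0$ if $\eta<\xi$, and is at most $1/2$ if $\eta>\xi$. Thus the vectors $x_{\alpha_{2\xi}}$ are convexly independent. □

**Corollary 2** *Assume that $X$ is weakly compactly generated (for instance, reflexive) or is a dual space. Then (3) and (4) hold for all families satisfying (C) if and only if $\operatorname{dens}X<\mathfrak s$.*

*Proof* By Theorems 1 and 2, it suffices to find a convexly independent set of size at least $\mathfrak s$ when $\operatorname{dens}X\ge\mathfrak s$. Weakly compactly generated spaces [1] and duals of Asplund spaces [12] have biorthogonal systems whose vectors span a dense subspace. This settles those cases.

If $X=Y^*$ and $Y$ is not Asplund, then some separable subspace $Y_0\subset Y$ has a nonseparable dual. By Stegall's theorem [19], $Y_0^*$ has a biorthogonal system of size $\mathfrak c$. Hahn–Banach extensions of its vectors are convexly independent in $Y^*$. □

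In particular, the sequential formulas fail in $\ell_\infty$, $L_\infty[0,1]$ and $C[0,1]^*$. In $\ell_2(\aleph_1)$ they fail under CH, and hold under Martin's axiom with the negation of CH.

**Example 1** In the Hilbert space $\ell_2(\mathcal P(\mathbb N))$, with unit vectors $e_A$, consider

$$f_n(z):=\sup\{z_A: n\in A\subset\mathbb N\}-1/n.$$

Here $\widehat T(0)$ consists of the free ultrafilters. For such a $\gamma$, the value $f_\gamma(e_A)$ is $1$ if $A\in\gamma$ and $0$ otherwise. So distinct free ultrafilters give distinct active functions. None of them is a sequential limit, because $f_n(e_A)=1_A(n)-1/n$.

The obstruction is nonlinear. For continuous affine data, the extraction in Lemma 2 needs only the $w^*$-sequential compactness of $\mathbb B_{X^*}$, which holds in every reflexive space.

## 5 Beyond the Splitting Number

Corollary 2 suggests that $\operatorname{dens}X<\mathfrak s$ might be the right condition in all Banach spaces. We show that this is false under CH and, granted the consistency of a supercompact cardinal, true in another model of set theory.

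**Theorem 3** *Assume CH. There is a locally compact Hausdorff space $Z$ such that $C_0(Z)$ has density $\aleph_1=\mathfrak s=2^{<\mathfrak s}$ and has the selection property. Hence (3) and (4) hold in $C_0(Z)$ for all families satisfying (C).*

The proof rests on three lemmas, in which CH is assumed. The first selects the points of $Z$, the second builds its topology, and the third gives a lower estimate for convex functions on $C_0(Z)$.

Let $\Delta:=\{0,1\}^{\mathbb N}$ be the Cantor set. We write $y|n$ for the first $n$ digits of $y$, and $[s]$ for the cylinder of all points extending a finite word $s$. The first lemma is a standard strengthening of Luzin's construction.

**Lemma 3** *There are distinct points $r_\alpha\in\Delta$, $\alpha<\omega_1$, with the following property. For every $d\ge1$ and every closed $G\subset\Delta^d$, there is $\xi<\omega_1$ such that each tuple $(r_{\beta_1},\dots,r_{\beta_d})\in G$ with distinct $\beta_i\ge\xi$ is interior to $G$.*

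*Proof* Enumerate the closed nowhere dense subsets of the finite powers of $\Delta$ as $N_\xi$, $\xi<\omega_1$. At stage $\beta$, consider the sections of the sets $N_\xi$, $\xi\le\beta$, obtained by fixing some coordinates at distinct points $r_\alpha$ with $\xi\le\alpha<\beta$. We maintain the condition that each such section is nowhere dense in the product of the remaining factors. When no factor remains, this means that it is empty.

There are countably many such sections. By the Kuratowski–Ulam theorem, comeagerly many $y\in\Delta$ preserve the condition when substituted for any one free coordinate of any of them. Let $r_\beta$ be such a point, different from the earlier ones. The conclusion follows by taking for $N_\xi$ the boundary of $G$. □

Put $Z:=\{r_\alpha:\alpha<\omega_1\}$ and $Z_\beta:=\{r_\alpha:\alpha<\beta\}$.

For $n\ge1$, let $\mathcal C_n$ be the finite set of lists

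$$w=((a_1,j_1),\dots,(a_d,j_d)),\qquad 1\le d\le n,$$

where the $a_i$ are distinct words of length $n+1$ and $j_i\in\{1,\dots,n\}$. Fix an integer $\ell(n)>n+1$ and an injection $w\mapsto\bar w$ of $\mathcal C_n$ into the words of length $\ell(n)-n-1$. Let $s_i(w)$ be the word $a_i$ with its last digit changed, followed by $\bar w$. Thus $s_i(w)$ has length $\ell(n)$ and determines $w$.

A *pattern* is a $\{0,1\}$-valued function on a finite subset of $Z$. A set $K\subset Z$ *realizes* it if $1_K$ extends it. A *task* of arity $d\ge1$ is a map $R$ that assigns patterns $R_1(n,s),\dots,R_d(n,s)$ to each $n$ and each tuple $s=(s_1,\dots,s_d)$ of words of length $\ell(n)$, with the domain of $R_i(n,s)$ contained in $[s_i]$.

**Lemma 4** *There are a locally compact topology $\tau$ on $Z$, finer than the one inherited from $\Delta$, and $\tau$-compact open sets $K_\beta$ with $r_\beta\in K_\beta\subset Z_{\beta+1}$, such that:*

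(i) *The sets $K_\beta\cap[r_\beta|m]$, $m\ge1$, form a neighborhood base at $r_\beta$.*

(ii) *For every task $R$, of arity $d$, there is $\xi<\omega_1$ with the following property. If $\beta_1,\dots,\beta_d\ge\xi$ are distinct, then for all large $n$ there is a tuple $s$ of words of length $\ell(n)$ such that, for each $i$, the word $s_i$ extends $r_{\beta_i}|n$ and $K_{\beta_i}$ realizes $R_i(n,s)$.*

*Proof* By CH, the tasks can be enumerated in order type $\omega_1$. Let $\mathcal R_\beta$ consist of the tasks of index less than $\beta$ all of whose patterns have domains in $Z_\beta$. Fix injections $e_\beta:\mathcal R_\beta\to\mathbb N$. Every task belongs to $\mathcal R_\beta$ for all large $\beta$.

Suppose that $K_\alpha$ is defined for $\alpha<\beta$. Fix $n\ge1$ and put $\Delta_n:=[r_\beta|n]\setminus[r_\beta|(n+1)]$. Call $w=((a_i,j_i))_{i\le d}\in\mathcal C_n$ *relevant* if, for some $i$ and some $R\in\mathcal R_\beta$ of arity $d$,

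$$a_i=r_\beta|(n+1)\quad\text{and}\quad j_i=e_\beta(R).$$

Both $i$ and $R$ are then unique, and we set

$$p_w:=R_i\big(n,(s_1(w),\dots,s_d(w))\big).$$

The domain of $p_w$ lies in $Z_\beta\cap[s_i(w)]\subset\Delta_n$. Different lists $w$ give disjoint cylinders, so the union $p$ of all these $p_w$ is a pattern. Choose $m>n$ so large that the cylinders $[r|m]$, $r\in\operatorname{dom}p$, are pairwise disjoint, and put

$$V_n:=\bigcup\{K_\alpha\cap[r_\alpha|m]:p(r_\alpha)=1\}.$$

Then $V_n\subset Z_\beta\cap\Delta_n$, and $V_n$ realizes $p$. Define $K_\beta:=\{r_\beta\}\cup\bigcup_nV_n$. Since $K_\beta\cap\Delta_n=V_n$, this set realizes every $p_w$.

By induction on $\beta$, if $r_\alpha\in K_\beta$, then $K_\alpha\cap[r_\alpha|m]\subset K_\beta$ for large $m$. So (i) defines a topology $\tau$ in which the $K_\beta$ are open, and $\tau$ is finer than the topology inherited from $\Delta$. Compactness of $K_\beta$ also follows by induction: each $V_n$ is compact, and every neighborhood of $r_\beta$ contains all but finitely many of them.

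For (ii), take $\xi$ such that $R\in\mathcal R_\beta$ for all $\beta\ge\xi$. For large $n$, the list

$$w:=\big((r_{\beta_i}|(n+1),\,e_{\beta_i}(R))\big)_{i\le d}$$

belongs to $\mathcal C_n$. It is relevant at stage $\beta_i$, with index $i$ and task $R$. The words $s_i:=s_i(w)$ are as required. □

From now on until the end of the proof of Theorem 3, let $X:=C_0(Z,\tau)$. Every $\tau$-compact set is countable and closed in $\Delta$. Hence $X^*=\ell_1(Z)$, whose elements we also regard as measures on $\Delta$.

Let $\mathcal S_\delta$ be the set of rational-valued, $\tau$-locally constant functions with compact support in $Z_\delta$. It is countable for $\delta<\omega_1$. With $\mathcal S:=\bigcup_{\delta<\omega_1}\mathcal S_\delta$, the set $\mathcal S\cap\mathbb B_X$ is dense in $\mathbb B_X$. The functions $1_{K_\beta}$ are at mutual distance $1$, so $\operatorname{dens}X=\aleph_1$.

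Fix a normalized sequence $(g_n)$ on $X$, and put

$$D_n:=\{(\mu,c)\in\mathbb B_{X^*}\times[-2,0]:\ c+\langle\mu,\cdot\rangle\le g_n\}.$$

Taking subgradients, we see that

$$g_n(u)=\max_{(\mu,c)\in D_n}\{c+\langle\mu,u\rangle\}\qquad\text{for }u\in\mathbb B_X.\tag{5}$$

A *test over* $\delta$ is a list $\theta=(v,W,b,(B_i,q_i)_{i\le d})$ with $d\ge0$, where:

- $v\in\mathcal S_\delta$, the set $W\subset\Delta$ is clopen, and $b\in\mathbb Q$;
- $B_1,\dots,B_d$ are pairwise disjoint cylinders, and $q_i\in\mathbb Q\cap[-1,1]$.

There are countably many tests over each $\delta<\omega_1$. Let $m_\theta$ be the greatest length of the words defining the $B_i$, with $m_\theta:=0$ if $d=0$. For a tuple $A=(A_i)_{i\le d}$ of sets $A_i\subset B_i$, define

$$\Phi_\theta(\mu,c,A):=c+\langle\mu,v\rangle+\sum_i(q_i\mu)^+(A_i)-|\mu|(W)-\sum_i|\mu|(B_i\setminus A_i),$$

$$h_n(\theta,A):=\sup_{(\mu,c)\in D_n}\Phi_\theta(\mu,c,A).$$

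We say that $u\in\mathbb B_X$ *fits* $\theta$ at $(\beta_1,\dots,\beta_d)$ if $r_{\beta_i}\in B_i$ for all $i$ and

$$\Big|u-v-\sum_iq_i1_{K_{\beta_i}\cap B_i}\Big|\le1_W\quad\text{on }Z.$$

Suppose that this holds. Splitting each $B_i$ into $A_i$ and $B_i\setminus A_i$ gives

$$c+\langle\mu,u\rangle\le\Phi_\theta(\mu,c,A)+2|\mu|(W)+2\sum_i|\mu|(B_i\setminus A_i).\tag{6}$$

If, moreover, $A_i\subset Z$ and $K_{\beta_i}\cap A_i=\{r\in A_i:q_i\mu(r)>0\}$ for all $i$, the same splitting gives

$$c+\langle\mu,u\rangle\ge\Phi_\theta(\mu,c,A).\tag{7}$$

The next lemma is the key step. It turns an estimate valid for infinitely many $n$ into one valid for all large $n$.

**Lemma 5** *Given $\delta<\omega_1$ and an infinite $M\subset\mathbb N$, there are $\delta'\in(\delta,\omega_1)$ and an infinite $M'\subset M$ with the following property. Suppose that $u$ fits a test $\theta$ over $\delta$ at $(\beta_1,\dots,\beta_d)$, that all $\beta_i\ge\delta'$, and that*

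$$\limsup_{n\in M'}h_n\big(\theta,([r_{\beta_i}|m])_i\big)>b\qquad\text{for all }m\ge m_\theta.\tag{8}$$

*Then $g_n(u)>b$ for all large $n\in M'$.*

*Proof* By diagonal extraction, we may assume that $h(\theta,A):=\lim_{n\in M}h_n(\theta,A)$ exists for every test over $\delta$ and every tuple of cylinders $A_i\subset B_i$. Enumerate these tests, and write $[s]$ for $([s_i])_i$. Choose $n_1<n_2<\cdots$ in $M$ so that

$$h(\theta,[s])>b\ \Longrightarrow\ h_{n_k}(\theta,[s])>b\tag{9}$$

whenever $\theta$ is among the first $k$ tests and $s$ is a tuple of words of length $\ell(k)$ with $[s_i]\subset B_i$. Each $k$ involves only finitely many conditions, so this is possible. Put $M':=\{n_k:k\ge1\}$.

If $d=0$, then (5) and (7) give $g_n(u)\ge h_n(\theta,\emptyset)$, and the conclusion follows. To each test with $d\ge1$ we attach a closed set and a task. The set is

$$G_\theta:=\Big\{y\in\prod_iB_i:\ h\big(\theta,([y_i|m])_i\big)>b\text{ for all }m\ge m_\theta\Big\}.$$

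It is closed because each $m$ imposes a clopen condition.

The task $R^\theta$ is defined as follows. Suppose that the words $s_i$ have length $\ell(k)$, that $[s_i]\subset B_i$, and that $h_{n_k}(\theta,[s])>b$. Choose $(\mu,c)\in D_{n_k}$ with $\Phi_\theta(\mu,c,[s])>b$. Since $\mu\in\ell_1(Z)$, there are finite sets $A_i\subset Z\cap[s_i]$ with $\Phi_\theta(\mu,c,A)>b$. Let $R^\theta_i(k,s)$ be the pattern on $A_i$ that equals $1$ exactly where $q_i\mu(r)>0$. In all other cases, the patterns are empty.

Let $\delta'>\delta$ exceed the countably many ordinals that Lemmas 3 and 4 assign to the sets $G_\theta$ and the tasks $R^\theta$.

Now let $u$, $\theta$ and the $\beta_i$ be as in the statement. The $\beta_i$ are distinct because the $B_i$ are disjoint. By (8), the tuple $(r_{\beta_i})_i$ lies in $G_\theta$, so it is interior to $G_\theta$ by Lemma 3. Therefore

$$\prod_i[r_{\beta_i}|k]\subset G_\theta\qquad\text{for all large }k.$$

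For large $k$, take the tuple $s$ given by Lemma 4(ii) for $R^\theta$. Then $\prod_i[s_i]\subset G_\theta$ and $\ell(k)\ge m_\theta$, so $h(\theta,[s])>b$. By (9), $h_{n_k}(\theta,[s])>b$. Thus the patterns $R_i^\theta(k,s)$ come from a pair $(\mu,c)\in D_{n_k}$ and finite sets $A_i$ as above. The sets $K_{\beta_i}$ realize these patterns, so (7) yields

$$g_{n_k}(u)\ge c+\langle\mu,u\rangle\ge\Phi_\theta(\mu,c,A)>b.\qquad\square$$

*Proof (of Theorem 3)* Start with $(\delta_0,M_0):=(1,\mathbb N)$, and obtain $(\delta_{j+1},M_{j+1})$ from $(\delta_j,M_j)$ by Lemma 5. Put $\delta:=\sup_j\delta_j$, and choose an infinite $M$ with $M\setminus M_j$ finite for all $j$. We show that $(g_n(u))_{n\in M}$ converges for each $u\in\mathcal S\cap\mathbb B_X$.

Let $b<\limsup_{n\in M}g_n(u)$ be rational. By (5), there are $\varepsilon>0$, an infinite $M''\subset M$ and pairs $(\mu_n,c_n)\in D_n$ such that

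$$c_n+\langle\mu_n,u\rangle>b+5\varepsilon\qquad(n\in M'').\tag{10}$$

Shrinking $M''$, we may assume that the measures $|\mu_n|$ converge weak$^*$ to a measure $\nu$ on $\Delta$. In particular, $|\mu_n|(C)\to\nu(C)$ for every clopen set $C$.

The set $K:=\{u\ne0\}$ is $\tau$-compact, hence countable. Choose a finite $E\subset K$ with $\nu(K\setminus E)<\varepsilon$. For $r_\alpha\in E$, the function $u$ is constant on a $\tau$-neighborhood of $r_\alpha$. Also, $K\setminus K_\alpha$ is closed in $\Delta$ and does not contain $r_\alpha$. So there are pairwise disjoint cylinders $B^\alpha\ni r_\alpha$ with

$$u1_{B^\alpha}=u(r_\alpha)1_{K_\alpha\cap B^\alpha}\qquad\text{and}\qquad\sum_{r_\alpha\in E}\nu(B^\alpha\setminus\{r_\alpha\})<\varepsilon.$$

The set $K\setminus\bigcup_\alpha B^\alpha$ is closed in $\Delta$ and has $\nu$-measure less than $\varepsilon$. It is therefore contained in a clopen set $W$ with $\nu(W)<\varepsilon$.

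Put

$$v:=\sum_{r_\alpha\in E,\ \alpha<\delta}u(r_\alpha)1_{K_\alpha\cap B^\alpha},$$

and choose $j$ such that $v\in\mathcal S_{\delta_j}$. List the points of $E\setminus Z_\delta$ as $r_{\beta_1},\dots,r_{\beta_d}$, and set $B_i:=B^{\beta_i}$ and $q_i:=u(r_{\beta_i})$. We have obtained a test $\theta$ over $\delta_j$ which $u$ fits at $(\beta_1,\dots,\beta_d)$, and all $\beta_i\ge\delta_{j+1}$.

Fix $m\ge m_\theta$ and let $A_i:=[r_{\beta_i}|m]$. Along $M''$,

$$2|\mu_n|(W)+2\sum_i|\mu_n|(B_i\setminus A_i)\longrightarrow2\nu(W)+2\sum_i\nu(B_i\setminus A_i)<4\varepsilon.$$

By (6) and (10), $h_n(\theta,A)>b+\varepsilon$ for all large $n\in M''$. Hence (8) holds with $M'=M_{j+1}$. By Lemma 5, $g_n(u)>b$ for all large $n\in M_{j+1}$, and so for all large $n\in M$. Since $b$ was arbitrary, $(g_n(u))_{n\in M}$ converges.

By the Lipschitz condition, $(g_n)_{n\in M}$ converges on all of $\mathbb B_X$. Apply this result successively to the normalized sequences $g_n(k\,\cdot)/k$, $k\ge1$, and diagonalize. This gives a subsequence that converges on $X$. The last assertion of the theorem follows from Theorem 1. □

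**Remark 2** Under CH, the sequential formulas therefore hold in every separable space and in no space of density greater than $\aleph_1$. At density $\aleph_1$, they hold in $C_0(Z)$ and fail in $\ell_2(\aleph_1)$. By Corollary 1, they hold in $C_0(Z)$ even though some active functions there are not sequential limits.

We turn to the opposite situation. Let $\mathcal I$ be an ideal of countable subsets of a set $S$, containing the finite sets. It is a *P-ideal* if, for every sequence $(A_n)\subset\mathcal I$, some $A\in\mathcal I$ makes all the sets $A_n\setminus A$ finite. The *P-ideal dichotomy* (PID) states that every P-ideal satisfies one of the following alternatives:

- there is an uncountable subset of $S$ all of whose countable subsets belong to $\mathcal I$;
- $S$ is a countable union of sets containing no infinite member of $\mathcal I$.

The inequality $\mathfrak b>\aleph_1$ means that any $\aleph_1$ sequences of integers are eventually dominated by a single sequence.

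**Theorem 4** *Assume PID and $\mathfrak s=\aleph_1<\mathfrak b$. Then a Banach space has the selection property if and only if it is separable. These assumptions are consistent with ZFC if the existence of a supercompact cardinal is.*

The use of PID to produce uncountable biorthogonal systems is due to Todorcevic [21] and, with $\mathfrak b>\aleph_1$, to Brech and Todorcevic; see [4]. The next lemma belongs to that line of work, and we claim no novelty for it. Its last step adapts an argument of Chaber [6].

**Lemma 6** *Assume PID and $\mathfrak b>\aleph_1$. If $X$ is nonseparable and $\mathbb B_{X^*}$ is $w^*$-sequentially compact, then $X$ contains an uncountable convexly independent set.*

*Proof* Passing to a subspace, we may assume that $\operatorname{dens}X=\aleph_1$. Let $\{y_\xi:\xi<\omega_1\}$ be dense in $X$.

Suppose that $u_{n,m}\to u_n$ as $m\to\infty$, with all these functionals in one bounded set. Since $\mathfrak b>\aleph_1$, there are integers $m(n)$ such that, for each $\xi$,

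$$\sup_{m\ge m(n)}|\langle u_{n,m}-u_n,y_\xi\rangle|\longrightarrow0\qquad(n\to\infty).$$

This has two consequences. First, the set of limits of sequences from a bounded subset of $X^*$ is sequentially closed. Second, the finite subsets of $S:=2\mathbb B_{X^*}\setminus\{0\}$, together with the ranges of the $w^*$-null sequences in $S$, form a P-ideal.

Suppose that the first alternative of PID holds, with an uncountable set $H$. For $h\in H$, choose $x_h$ with $\langle h,x_h\rangle=1$. Each set $\{h'\in H:\langle h',x_h\rangle\ge1/2\}$ is finite. By the free set theorem for mappings with finite values [11], there is an uncountable $H'\subset H$ such that $\langle h',x_h\rangle<1/2$ for all distinct $h,h'\in H'$. Then $\{x_h:h\in H'\}$ is convexly independent.

It remains to exclude the second alternative. It would give $S=\bigcup_kS_k$, where no $S_k$ contains a $w^*$-null sequence. Replacing each $S_k$ by the set of its sequential limits, we may assume that it is sequentially closed in $X^*$. The sets

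$$F_\xi:=\{u\in\mathbb B_{X^*}:\langle u,y_\eta\rangle=0\text{ for all }\eta<\xi\}$$

are closed, decreasing and different from $\{0\}$, and their intersection is $\{0\}$. Call $A\subset\mathbb B_{X^*}\setminus\{0\}$ *large* if it is sequentially closed and meets every $F_\xi$. We use three facts.

- Some $S_k\cap\mathbb B_{X^*}$ is large, since one $k$ must work for uncountably many $\xi$.
- If $A$ is large and $u\in A$, then $A\cap F_\xi\subset u+S$ for all large $\xi$. For the same reason, some $A\cap(u+S_k)$ is large.
- A decreasing sequence of large sets has a large intersection, by sequential compactness.

We can therefore construct decreasing large sets $A_\alpha$, $\alpha<\omega_1$, points $u_\alpha\in A_\alpha$ and integers $k_\alpha$ with $A_{\alpha+1}\subset u_\alpha+S_{k_\alpha}$. Choose $\alpha_1<\alpha_2<\cdots$ such that $k_{\alpha_n}$ is a constant $k$ and $(u_{\alpha_n})$ converges. Then $(u_{\alpha_{n+1}}-u_{\alpha_n})_n$ is a $w^*$-null sequence in $S_k$, a contradiction. □

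*Proof (of Theorem 4)* Applied to linear functionals, the selection property makes $\mathbb B_{X^*}$ sequentially compact. The equivalence thus follows from Lemma 6 and Theorem 2(a),(b).

For the consistency statement we use two published results. A forcing poset $P$ is *$\omega$-splitting* if the following holds for all sufficiently large $\chi$. Whenever $N\prec H(\chi)$ is countable, $P\in N$, $p\in P\cap N$, and $A\subset\mathbb N$ splits every infinite subset of $\mathbb N$ in $N$, some $(N,P)$-generic $q\le p$ forces that $A$ splits every infinite subset of $\mathbb N$ in $N[\dot G]$.

- Dow [10] proved that Laver's poset is $\omega$-splitting, and that countable support iterations of $\omega$-splitting posets are $\omega$-splitting.
- Todorcevic [20] proved that, if a P-ideal fails the second alternative, then a proper poset adding no reals forces the first.

A proper poset adding no reals is $\omega$-splitting, since a generic condition forces $N[\dot G]$ and $N$ to have the same subsets of $\mathbb N$.

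Start with CH and a supercompact cardinal. Perform the countable support iteration used for the proper forcing axiom [15, Theorem 31.21], admitting only $\omega$-splitting iterands. The reflection argument is unchanged. It shows that, in the extension, any $\aleph_1$ dense subsets of an $\omega$-splitting poset are met by a filter.

Applied to Laver's poset, this gives $\mathfrak b>\aleph_1$. Applied to Todorcevic's posets, it gives PID: for each $\alpha<\omega_1$, one dense set decides the $\alpha$-th element of the generic uncountable set and a member of the ideal containing the earlier elements. Finally, the whole iteration is $\omega$-splitting. So it preserves $\aleph_1$, and the $\aleph_1$ ground model subsets of $\mathbb N$ remain a splitting family. Hence $\mathfrak s=\aleph_1$. □

## 6 An Application to Optimality Conditions

Consider the problem

$$(\mathcal P):\qquad\inf_{f_t(x)\le0,\ t\in T}f_0(x),$$

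where $0\notin T$, all the functions are convex, and both $f_0$ and $f=\sup_{t\in T}f_t$ are finite and continuous on $X$. We assume the strong Slater condition, namely that $f(x_0)<0$ for some $x_0$. For $X=\mathbb R^n$, KKT conditions involving all active $f_\gamma$ are given in [7, Corollary 5]. The next result identifies the Banach spaces in which sequential limits of the constraints are enough.

**Corollary 3** *The following assertions are equivalent.*

(i) *$X$ has the selection property.*

(ii) *For every such problem, a point $\bar x$ with $f(\bar x)=0$ is optimal if and only if either $0\in\partial f_0(\bar x)$ or, for some $\lambda>0$,*

$$0\in\partial f_0(\bar x)+\lambda\,\overline{\operatorname{co}}\Big\{\bigcup_{\gamma\in\widehat T^s(\bar x)}\partial f_\gamma(\bar x)\Big\}.$$

*In particular, for a weakly compactly generated or dual space, (ii) holds if and only if $\operatorname{dens}X<\mathfrak s$.*

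*Proof* By the classical KKT theorem for the single constraint $f\le0$, the point $\bar x$ is optimal if and only if $0\in\partial f_0(\bar x)+\lambda\partial f(\bar x)$ for some $\lambda\ge0$. So (i) implies (ii), by (4).

If (i) fails, take a normalized sequence $(g_n)$ with no pointwise convergent subsequence, and a functional $e^*$ of norm one. Put

$$f_n:=g_n+2e^*-1/n,\qquad n\ge1.$$

Then $f(0)=0$, and the bound $f\le\|\cdot\|+2e^*$ gives the strong Slater condition. Choose $u^*\in\partial f(0)$, which is nonzero by that condition, and let $f_0:=-u^*$.

Every feasible $z$ satisfies $\langle u^*,z\rangle\le f(z)\le0$, so the origin is optimal. However, $0\notin\partial f_0(0)$, and $\widehat T^s(0)=\emptyset$ as in the proof of Theorem 1. Thus (ii) fails. The last assertion follows from Theorem 1 and Corollary 2. □
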